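\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\simplex}{\mathbb{S}}
\newcommand{\cint}{\boldsymbol{\cdot}}
\newcommand{\ang}[1]{\langle #1\rangle}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{#1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Survival investment strategies in a continuous-time market:
a criterion, a sharp loss bound and rates of extinction}
\author{Claude}
\date{Autonomous unpublished manuscript}

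\begin{document}
\maketitle

\begin{abstract}
We describe all survival strategies in Zhitlukhin's continuous-time market
model with short-lived assets. A strategy is survival if and only if its
Hellinger process with respect to the known explicit survival strategy is
almost surely finite at infinity. No assumptions are added to those of the
model. In terms of this process we obtain a sharp bound for the probability
of losing a given part of one's market share. When the jumps of the payoffs
are at most a fixed fraction, less than one, of the market wealth, we also
find the exact worst-case rate of extinction of every strategy which is not
survival. Finally, we prove the criterion in a discrete-time model with
long-lived assets, a constant investment rate and positive expected
discounted relative dividends.
\end{abstract}

\section{Introduction}

This paper studies the game-theoretic market model of Zhitlukhin \cite{Z21}.
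Several investors spend a common proportion of their wealth on short-lived
assets and share the payoff of each asset according to their stakes in it.
Time is continuous, the cumulative payoffs are arbitrary non-decreasing
processes, and strategies are predictable processes. A strategy is
\emph{survival} if no behavior of the competitors can drive the market share
of its user arbitrarily close to zero with positive probability.

The main theorem of \cite{Z21} exhibits one survival strategy $\hat\lambda$
and shows that, under two technical assumptions, any strategy with finite
cumulative Kullback--Leibler divergence from it is survival too. A second
theorem shows that finite cumulative squared Euclidean distance is
necessary. As we shall see, the first condition is not necessary and the
second one is not sufficient. These theorems also do not tell how much an
investor can lose by deviating from $\hat\lambda$.

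Our goal is to determine what an arbitrary strategy guarantees. First, we
show that a strategy is survival exactly when its cumulative squared
\emph{Hellinger} distance from $\hat\lambda$ is almost surely finite. The
same distance decides whether a surviving investor takes over the whole
market. Second, we bound the probability that the market share ever falls to
a given fraction of its initial value. The bound is uniform over markets and
competitors, and it cannot be improved. These results hold in the full
generality of the model.

Third, for a strategy which is not survival we compute the fastest rate at
which competitors can eliminate it, including the constant in the exponent.
Here we assume that a single payoff never exceeds a fixed fraction, less than
one, of the resulting market wealth. Fourth, we establish the survival
criterion in the discrete-time model with long-lived assets from
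\cite{AEHX11}, for a constant investment rate and strictly positive expected
discounted relative dividends.

The usual argument in this field shows that the logarithm of relative wealth
is a submartingale up to an entropy correction. For a survival strategy that
correction may be infinite. We use instead a pathwise H\"older inequality
for stochastic exponentials. It bounds relative wealth from below by a ratio
whose numerator does not involve the competitors and whose denominator is a
supermartingale whatever they do. Long-lived assets need a different
argument, because the competitors also influence the resale prices.

Section~\ref{s-model} recalls the model, and Section~\ref{s-survival}
introduces the Hellinger process of a strategy. The results are stated and
compared with earlier work in Section~\ref{s-results}, and proved in
Section~\ref{s-proofs}.

\section{The market model}\label{s-model}

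\subsection{Notation}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\P)$
with the usual assumptions. Relations between random objects hold almost
surely. For $x,y\in\R^N$ we write $\ang{x,y}$ for the scalar product, and
$|x|$, $\|x\|$ for the $l_1$- and $l_2$-norms. \emph{All other operations on
vectors, and inequalities between them, are coordinatewise}. Thus $xy$,
$x/y$, $\sqrt x$ and $x-1$ are vectors. On the simplex
$\simplex=\{x\in\R^N_+:|x|=1\}$ put
\[
d(x,y)=\tfrac12\|\sqrt x-\sqrt y\|^2=1-\sum_n\sqrt{x^ny^n}.
\]
The metric $\sqrt d$ is the Hellinger distance. By $f\cint G_t$ we denote
the pathwise integral $\int_{(0,t]}f_s\,dG_s$, summed over the coordinates
if both $f$ and $G$ are vectors. For a process $A$ of finite variation with
$A_0=0$, its continuous part is $A^c$ and its stochastic exponential is
$\e(A)_t=e^{A^c_t}\prod_{s\le t}(1+\Delta A_s)$.

\subsection{The general model}

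The following is the model of \cite{Z21}. There are $M\ge2$ investors and
$N\ge2$ assets. The cumulative payoffs $X=(X^1,\dots,X^N)$ and the cumulative
invested proportion of wealth $V$ are adapted non-decreasing c\`adl\`ag
processes starting from zero, with $\Delta V\le\gamma_V$ for a constant
$\gamma_V<1$. A \emph{strategy} is a predictable process with values in
$\simplex$. For strategies $\lambda^1,\dots,\lambda^M$ and non-random initial
capitals $Y_0^m>0$, wealth evolves according to
\begin{equation}\label{wealth}
dY^m_t=-Y^m_{t-}\,dV_t+\sum_n
\frac{\lambda_t^{m,n}Y^m_{t-}}{\sum_k\lambda^{k,n}_tY^k_{t-}}\,dX^n_t ,
\end{equation}
where a fraction $0/0$ equals $1/M$. By \cite[Proposition~1]{Z21}, this
equation has a unique adapted c\`adl\`ag solution with $Y>0$ and $Y_->0$.
The total wealth, the relative wealth and the market portfolio are
\[
W_t=|Y_t|,\qquad r^m_t=\frac{Y^m_t}{W_t},\qquad
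\pi_t=\sum_k r^k_{t-}\lambda^k_t .
\]
Since $dW=d|X|-W_-dV$, the process $W$ depends on $W_0$ but not on the
strategies.

\subsection{A model with long-lived assets}\label{s-long}

Only Theorem~\ref{t-long} concerns the model of this subsection. It is the
model of \cite{AEHX11} with a constant investment rate $\beta\in(0,1)$,
written in terms of relative wealth. Time is discrete. The relative
dividends $R_t$, $t\ge1$, and the strategies $\lambda^m_t$, $t\ge0$, are
$\F_t$-measurable with values in $\simplex$. Starting from a non-random
$r_0>0$ with $|r_0|=1$, relative wealth satisfies
\begin{equation}\label{long}
r^m_{t+1}=r^m_t\,\bigl\langle\lambda^m_t/\pi_t,\;
\beta\pi_{t+1}+(1-\beta)R_{t+1}\bigr\rangle,\qquad
\pi_t=\sum_k r^k_t\lambda^k_t .
\end{equation}
The term $\beta\pi_{t+1}$ is the resale value of the assets. A strategy
profile is \emph{admissible} if \eqref{long} has a non-negative adapted
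solution with $\pi_t>0$ for all $t$. Such a solution has $r_t>0$ and
$|r_t|=1$.

\section{Survival strategies}\label{s-survival}

\subsection{The notion of survival}

A strategy $\lambda$ is called \emph{survival} if $\inf_t r^1_t>0$ a.s.\
whenever $\lambda^1=\lambda$, for all initial capitals and all strategies
$\lambda^2,\dots,\lambda^M$. In the model of Section~\ref{s-long}, this is
required for admissible profiles only.

\subsection{The Hellinger process of a strategy}

Let $\nu$ be the compensator of the jump measure of $(X,V)$. As in
\cite[Section~3.2]{Z21}, choose a predictable non-decreasing process $G$, a
predictable $\R^N_+$-valued process $b$ and a predictable kernel $K$ such
that $X^c=b\cint G$ and $\nu(dt,dx,dv)=K_t(dx,dv)\,dG_t$. Put
\begin{gather*}
z_t(x,v)=\frac{x}{(1-v)W_{t-}+|x|},\qquad
\alpha_t=\frac{b_t}{W_{t-}}+\int z_t\,dK_t,\\
p_t=\frac{\alpha_t}{|\alpha_t|},\qquad H=|\alpha|\cint G,
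\end{gather*}
with $p^n_t=1/N$ if $\alpha_t=0$. Then $p$ is the strategy denoted by
$\hat\lambda$ in \cite{Z21}, and $H_t<\infty$ for all $t$ by
\cite[Proposition~3]{Z21}. We define the \emph{Hellinger process} of a
strategy $\lambda$ by
\[
h(\lambda)=d(p,\lambda)\cint H .
\]
It is predictable, non-decreasing and finite at finite times.

Both $p$ and $H$ depend on $W_0$, whereas survival refers to all initial
capitals. The next proposition shows that one value of $W_0$ is enough.

\begin{proposition}\label{p-capital}
For any strategy $\lambda$, the event $\{h_\infty(\lambda)<\infty\}$ is the
same, up to a null set, for any two values of $W_0>0$.
\end{proposition}

\section{Main results}\label{s-results}

\subsection{Statements}

In this section the initial capitals are arbitrary, investor~1 uses a
strategy $\lambda$, and $r=r^1$.

\begin{theorem}\label{t-criterion}
1) For any strategies of the other investors, $\lim_{t\to\infty}r_t$ exists
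and is strictly positive a.s.\ on $\{h_\infty(\lambda)<\infty\}$.

\noindent
2) If all the other investors use $p$, then $r_t\to0$ a.s.\ on
$\{h_\infty(\lambda)=\infty\}$.

Consequently, $\lambda$ is survival if and only if
\[
\|\sqrt p-\sqrt\lambda\|^2\cint H_\infty<\infty\quad\text{a.s.}
\]
\end{theorem}

In particular, a strategy which survives against $p$ for one vector of
initial capitals survives against all competitors for all initial capitals.

For comparison, let $U=\ang{p,\ln p-\ln\lambda}$. Theorem~1 of \cite{Z21}
assumes that (a) $\lambda^n>0$ whenever $p^n>0$, (b) $U\cint H_\infty<\infty$,
and (c) the jumps of $U\cint H$ at its first passage times are integrable.
Theorem~2 of \cite{Z21} gives the necessary condition
$\|p-\lambda\|^2\cint H_\infty<\infty$. Both results follow from
Theorem~\ref{t-criterion}, because $2d(p,\lambda)\le U$ under (a), and
$\|p-\lambda\|^2\le8d(p,\lambda)$. Both improvements are strict.

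\begin{example}
Let $N=2$, $W_0=1$, $V_t=t$ and $X_t=\int_0^t(1-u_s,u_s)\,ds$ with
$u_s\in(0,1)$. Then $W\equiv1$, $H_t=t$ and $p_t=(1-u_t,u_t)$. Write
$\lambda_t=(1-w_t,w_t)$.

If $u_t=(2+t)^{-2}$, then $w_t=0$ and $w_t=e^{-2-t}$ both define survival
strategies, since $2d(p,\lambda)\le|p-\lambda|$. The first violates (a) at
every moment. The second violates (b), as $U_t\sim1/t$.

If $u_t=(3+t)^{-1}$ and $w_t=2u_t$, then
$\|p-\lambda\|^2\cint H_\infty<\infty$. However,
$2d(p,\lambda)\ge(\sqrt2-1)^2u$, so $\lambda$ is not survival.
\end{example}

The next theorem characterizes dominance. Let
$\tilde\lambda=(1-r_-)^{-1}\sum_{k\ne1}r^k_-\lambda^k$ be the representative
strategy of the competitors.

\begin{theorem}\label{t-dominance}
Almost surely on $\{h_\infty(\lambda)<\infty\}$ we have
$h_\infty(\pi)<\infty$ and
\[
\lim_{t\to\infty}r_t=1\quad\Longleftrightarrow\quad
h_\infty(\tilde\lambda)=\infty .
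\]
\end{theorem}

The third result is a non-asymptotic form of survival.

\begin{theorem}\label{t-bound}
Let $0<c\le1$ and $0<q<c^2$. For any $\lambda$ and any strategies of the
other investors,
\begin{equation}\label{bound}
\P\Bigl(\inf_{t\ge0}r_t\le qr_0,\ \e(-h(\lambda))_\infty\ge c\Bigr)
\le\Bigl(c\sqrt q+\sqrt{(1-c^2)(1-q)}\Bigr)^2 .
\end{equation}
For all such $c$ and $q$, the right-hand side is the supremum of the
left-hand side over markets, initial capitals and strategies. This remains
true if one requires $\e(-h(\lambda))_\infty\ge c$ a.s.
\end{theorem}

The condition $\e(-h(\lambda))_\infty\ge c$ holds, for instance, when
$h_\infty(\lambda)\le1-c$.

We turn to strategies which are not survival. For $\phi\in\R^N_+$ put
\[
\Psi_t(\phi)=\frac{\ang{\phi-1,b_t}}{W_{t-}}
+\int\ln\bigl(1+\ang{\phi-1,z_t}\bigr)\,dK_t ,
\]
and define
\[
\ell_t=-\inf_{y\in\simplex,\;y>0}\Psi_t(\lambda_t/y),\qquad
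\Gamma=\ell\cint G .
\]
The predictable process $\Gamma$ does not depend on the competitors.

\begin{theorem}\label{t-rate}
Suppose $|\Delta X_t|\le\gamma W_t$ for all $t$, where $\gamma<1$ is a
constant. Then $h(\lambda)\le\Gamma\le Ch(\lambda)$ with a constant $C$
depending only on $\gamma$, and the following holds.

\noindent
1) For any strategies of the other investors,
\[
\liminf_{t\to\infty}\frac{\ln r_t}{\Gamma_t}\ge-1
\quad\text{a.s.\ on }\{h_\infty(\lambda)=\infty\}.
\]
2) There is a strategy $\mu$ such that, if all the other investors use it,
\[
\lim_{t\to\infty}\frac{\ln r_t}{\Gamma_t}=-1
\quad\text{a.s.\ on }\{h_\infty(\lambda)=\infty\}.
\]
\end{theorem}

If $X$ is continuous, then $\Psi(\phi)=|\alpha|\ang{p,\phi-1}$, and the
Cauchy--Schwarz inequality gives
$\Gamma=\bigl(1-|\sqrt{p\lambda}|^2\bigr)\cint H$. In this case, for
$p,\lambda>0$, the minimizing $y$ is proportional to $\sqrt{p\lambda}$
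rather than to $p$.

The last theorem shows that the criterion persists when assets can be resold.

\begin{theorem}\label{t-long}
In the model of Section~\ref{s-long}, let
\[
p_t=(1-\beta)\sum_{s\ge1}\beta^{s-1}\E(R_{t+s}\mid\F_t),
\]
and suppose that $p_t>0$ for all $t$. In any admissible profile, $r_t$ has a
strictly positive limit a.s.\ on $\{\sum_td(p_t,\lambda_t)<\infty\}$. The
profile $(\lambda,p,\dots,p)$ is admissible, and in it $r_t\to0$ a.s.\ on
the complementary event. Consequently, $\lambda$ is survival if and only if
$\sum_t\|\sqrt{p_t}-\sqrt{\lambda_t}\|^2<\infty$ a.s.
\end{theorem}

\begin{remark}
As in \cite{Z21}, strategies are functions of $\omega$ and $t$ only. If the
competitors use feedback rules for which \eqref{wealth} has a solution and
the realized proportions are predictable, then the above guarantees for
investor~1 apply to those realizations. We do not characterize the feedback
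rules which are themselves survival.
\end{remark}

\subsection{Relation to other results in the literature}

The model, the strategy $p$ and the process $H$ are due to Zhitlukhin
\cite{Z21}, who built on the discrete-time results of Amir, Evstigneev and
Schenk-Hopp\'e \cite{AES13}. Theorems~\ref{t-criterion}
and~\ref{t-dominance} contain Theorems~1--3 of \cite{Z21} and turn them into
equivalences. The papers \cite{DZ20,Z22} construct a survival strategy when
each investor also chooses how much to invest. That variant of the model is
not treated here.

Conditions for survival were later studied in other models. Zhitlukhin
\cite{Z22b} gave a criterion for a small agent, who does not affect prices,
to survive against growth optimal representative agents. Zhitlukhin and
Tokaeva \cite{ZT25} obtained necessary and sufficient conditions in a market
with endogenous prices; to our knowledge, these are not of Hellinger type.
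Shatilovich and Tokaeva \cite[Theorem~3.1]{ST26} proved that, in a prediction
market with payoffs at integer times, a strategy whose proportions are
bounded away from zero is survival if and only if its cumulative
Kullback--Leibler divergence is finite. Under such a lower bound, the
divergence and the squared Hellinger and Euclidean distances are all
comparable. Our results need no lower bound on the strategy, and the Example
shows that the three conditions then differ. We know of no earlier
counterparts of Theorems~\ref{t-bound} and~\ref{t-rate} for arbitrary
strategies in this model.

For long-lived assets, the survival of $p$ was established in \cite{AEHX11}.
The idea of correcting the logarithm of relative wealth by an entropy term,
which we use for Theorem~\ref{t-long}, comes from there. What we add is a
truncation of $p$ that preserves its recursive structure.

When exactly one asset pays in each period and all wealth is reinvested,
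ratios of wealth are likelihood ratios \cite{BE92}. The link between survival
and absolute continuity in complete markets is developed in
\cite{S00,BE06}. In that setting a Hellinger criterion amounts to the theorems
of Kakutani \cite{K48} and of Kabanov, Liptser and Shiryaev \cite{KLS77}.
Their theory (see also \cite[Ch.~IV]{JS}) suggested our criterion and is the
model for Lemma~\ref{l-hellinger}. Geometric means of betting strategies
were used by Vovk \cite{V09} to prove game-theoretic versions of those
theorems. In the present model ratios of wealth are not likelihood ratios;
the payoffs may even be deterministic. Finally, mixing two distributions to
bound their ratio, as in the proof of Theorem~\ref{t-rate}, is a standard
device in statistics \cite{BM93}.

\section{Proofs}\label{s-proofs}

We use the following known facts; see \cite[Ch.~2, \S6]{LS89} for (F1)--(F3)
and \cite{RS71} for (F4). The processes $A$, $B$, $L$ in them start from zero.
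\begin{itemize}
\item[(F1)] If a non-decreasing adapted process $A$ has a finite-valued
compensator $B$, then $A-B$ is a local martingale and $A_\infty<\infty$ on
$\{B_\infty<\infty\}$.
\item[(F2)] A locally square integrable martingale $L$ has a finite limit on
$\{\ang L_\infty<\infty\}$, and $L_t=o(\ang L_t^{2/3})$ on
$\{\ang L_\infty=\infty\}$.
\item[(F3)] If $1+L-B\ge0$, where $L$ is a local martingale and $B$ is
predictable and non-decreasing, then $1+L-B$ is a supermartingale with a
finite limit, and $B_\infty<\infty$.
\item[(F4)] If non-negative adapted sequences satisfy
$\E(\zeta_{t+1}\mid\F_t)\le\zeta_t-a_t+v_t$ and $\sum_tv_t<\infty$, then
$\zeta_t$ has a finite limit and $\sum_ta_t<\infty$.
\end{itemize}

Introduce the normalized payoffs $Z=W^{-1}\cint X$. Since
$W=(1-\Delta V)W_-+|\Delta X|$, we have
\[
Z^c=(b/W_-)\cint G,\qquad \Delta Z_t=z_t(\Delta X_t,\Delta V_t),\qquad
|\Delta Z_t|<1 .
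\]
Hence $Z$ has the compensator $\alpha\cint G=p\cint H$, and $\Delta H\le1$.
For a predictable $\R^N_+$-valued process $\phi$ such that $\phi\cint Z$ is
finite-valued, put $\Phi(\phi)=\e((\phi-1)\cint Z)$. This process is strictly
positive, $\Phi(1)=1$, and
\begin{equation}\label{logPhi}
\ln\Phi(\phi)_t=(\phi-1)\cint Z^c_t
+\sum_{s\le t}\ln\bigl(1-|\Delta Z_s|+\ang{\phi_s,\Delta Z_s}\bigr).
\end{equation}
The values of $\phi^n$ on $\{p^n=0\}$ do not affect it. If
$\ang{p,\phi}\le1$, then $(\phi-1)\cint Z$ has the non-increasing compensator
$(\ang{p,\phi}-1)\cint H$, so $\Phi(\phi)$ is a supermartingale by (F3).

\begin{lemma}\label{l-holder}
If $\theta\in(0,1)$ and $0\le\chi\le\phi^\theta\psi^{1-\theta}$, then the
process $\Phi(\phi)^\theta\Phi(\psi)^{1-\theta}/\Phi(\chi)$ is
non-decreasing. In particular, it is not less than $1$.
\end{lemma}

\noindent\textbf{Proof.}
We have $\chi-1\le\theta(\phi-1)+(1-\theta)(\psi-1)$. H\"older's inequality
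with the weights $1-|z|,z^1,\dots,z^N$ gives
\[
1-|z|+\ang{\chi,z}\le
\bigl(1-|z|+\ang{\phi,z}\bigr)^\theta
\bigl(1-|z|+\ang{\psi,z}\bigr)^{1-\theta}.
\]
Apply these two inequalities to the two terms of \eqref{logPhi}. \qed

\bigskip
In a quotient with denominator $p$, the coordinates with $p^n=0$ are set to
zero. For a strategy $\lambda$ write $f=\sqrt{\lambda/p}$ and
$S(\lambda)=\Phi(f)$. Then
\begin{gather}
\ang{p,f^2}\le1,\qquad \ang{p,f-1}=-d(p,\lambda),\qquad
\ang{p,(f-1)^2}\le2d(p,\lambda),\label{f1}\\
\sqrt f-1=\tfrac12(f-1)-\tfrac12(\sqrt f-1)^2,\qquad
(\sqrt f-1)^2\le(f-1)^2.\label{f2}
\end{gather}

\begin{lemma}\label{l-hellinger}
Let $S=S(\lambda)$ and $h=h(\lambda)$. Then $S=\e(L-h)$ for a local
martingale $L$, the limit $S_\infty$ exists, and $\E S_\tau^2\le1$ for all
stopping times $\tau\le\infty$. On $\{h_\infty=\infty\}$ we have
$S_\infty=0$. On $\{h_\infty<\infty\}$ both $S$ and $\Phi(\sqrt f)$ have
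finite strictly positive limits.
\end{lemma}

\noindent\textbf{Proof.}
By \eqref{f1}, the process $A=(f-1)\cint Z$ equals $L-h$ with a local
martingale $L$. Thus $S=1+S_-\cint L-S_-\cint h$. By (F3), $S$ converges and
$S_-\cint h_\infty<\infty$, which forces $S_\infty=0$ on
$\{h_\infty=\infty\}$. By Lemma~\ref{l-holder}, $S^2$ is dominated by the
supermartingale $\Phi(f^2)$, so $\E S_\tau^2\le1$.

The compensator of $B=(f-1)^2\cint Z$ is at most $2h$, and
$(\Delta A)^2\le\Delta B$ because $|\Delta Z|\le1$. As $\Delta h\le1$, we get
$(\Delta L)^2\le2\Delta B+2\Delta h$. Since $L$ has finite variation, it is
locally square integrable with $\ang L\le6h$. By (F1) and (F2), on
$\{h_\infty<\infty\}$ the process $A$ converges and
$\sum_s(\Delta A_s)^2\le B_\infty<\infty$. Since $\Delta A>-1$,
\[
\ln S_t=A_t+\sum_{s\le t}\bigl(\ln(1+\Delta A_s)-\Delta A_s\bigr)
\]
has a finite limit there. By \eqref{f2}, on the same event
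$(\sqrt f-1)\cint Z$ converges and has square summable jumps greater than
$-1$. So the last step applies to $\Phi(\sqrt f)$ as well. \qed

\bigskip
It is convenient to treat a non-empty group $I\subset\{1,\dots,M\}$ as one
investor, with relative wealth $r=\sum_{m\in I}r^m$ and strategy
$\lambda=r_-^{-1}\sum_{m\in I}r^m_-\lambda^m$. Define $F$ so that $r_-F^n$ is
the sum over $m\in I$ of the fractions in \eqref{wealth}. Then
$0\le F\le1/r_-$ and $F\pi=\lambda$. The last equality also holds where
$\pi^n=0$, since $\lambda^n=0$ there. From $d(rW)=W\,dr+r_-dW$ and
\eqref{wealth} we find $W\,dr=r_-\ang{F-1,dX}$, that is,
\begin{equation}\label{rPhi}
r=r_0\Phi(F).
\end{equation}

\begin{lemma}\label{l-main}
The process $D=\Phi(\pi/p)$ is a supermartingale, and for any group
\begin{equation}\label{key}
r\ge r_0\,S(\lambda)^2/D .
\end{equation}
On $\{h_\infty(\lambda)<\infty\}$, the process $r$ has a strictly positive
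limit and $h_\infty(\pi)<\infty$.
\end{lemma}

\noindent\textbf{Proof.}
The first claim follows from $\ang{p,\pi/p}\le1$. Write $S=S(\lambda)$.
Since $f^2=F\,(\pi/p)$, Lemma~\ref{l-holder} and \eqref{rPhi} show that
$A=rD/S^2$ is non-decreasing with $A_0=r_0$. This gives \eqref{key}.

On $\{h_\infty(\lambda)<\infty\}$ we have $0<S_\infty<\infty$. The limit
$D_\infty$ is finite, and $r_0\le A\le D/S^2$ because $r\le1$. Hence
$A_\infty<\infty$ and $D_\infty>0$, so $r=AS^2/D$ has a strictly positive
limit. Two more applications of Lemma~\ref{l-holder} give
\begin{equation}\label{four}
\Phi(\sqrt f)^4\le\Phi(\sqrt F)^2S(\pi)^2\le\Phi(F)S(\pi)^2
\le S(\pi)^2/r_0 .
\end{equation}
By Lemma~\ref{l-hellinger} for $\lambda$, we get $S(\pi)_\infty>0$ on this
event. By the same lemma for $\pi$, this implies $h_\infty(\pi)<\infty$. \qed

\pf{Proof of Proposition~\ref{p-capital}}
Take initial values $w<w'$ and mark the objects related to $w'$ with a prime.
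We have $W=\e(-V)(w+A)$ and $W'=\e(-V)(w'+A)$, where
$A=\e(-V)^{-1}\cint|X|$. So $\kappa=W/W'$ is non-decreasing with values in
$[w/w',1]$. As $Z'=\kappa\cint Z$, the process
\[
Z'_t-\kappa_-\cint Z_t=\sum_{s\le t}\Delta\kappa_s\,\Delta Z_s
\]
has non-decreasing coordinates whose sum is at most $1$. Its compensator is
$(\alpha'-\kappa_-\alpha)\cint G$. Therefore
$\E(|\alpha'-\kappa_-\alpha|\cint G_\infty)\le1$.

For $y\in\R^N_+$ let $\varrho(y)=\|\sqrt y-\sqrt{|y|\lambda}\|$. Then
$2h(\lambda)=\varrho(\alpha)^2\cint G$ and
$2h'(\lambda)=\varrho(\alpha')^2\cint G$. The claim follows, because
$\varrho(\kappa_-\alpha)^2=\kappa_-\varrho(\alpha)^2$ and, by the triangle
inequality, $(\varrho(y)-\varrho(y'))^2\le4|y-y'|$. \qed

\pf{Proof of Theorems~\ref{t-criterion} and~\ref{t-dominance}}
Lemma~\ref{l-main} contains the first claims of both theorems. We prove the
equivalence in Theorem~\ref{t-dominance} for any proper group $I$, with
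$\tilde\lambda$ the strategy of its complement. For $x,y\in\simplex$,
$\theta\in[0,1]$ and $u=(1-\theta)x+\theta y$, we have $u-x=\theta(y-x)$ and
$\sqrt u+\sqrt x\le2(\sqrt x+\sqrt y)$. Hence
\begin{equation}\label{mix}
d\bigl(x,(1-\theta)x+\theta y\bigr)\ge\tfrac14\theta^2d(x,y).
\end{equation}

Work on $\{h_\infty(\lambda)<\infty\}$. If $h_\infty(\tilde\lambda)<\infty$,
then $r_\infty<1$ by Lemma~\ref{l-main} for the complement of $I$.
Conversely, let $r_\infty<1$, so that $\inf_t(1-r_{t-})>0$. Since
$h_\infty(\pi)<\infty$ and $\sqrt d$ is a metric,
$d(\lambda,\pi)\cint H_\infty<\infty$. As
$\pi=r_-\lambda+(1-r_-)\tilde\lambda$, inequality \eqref{mix} yields
$d(\lambda,\tilde\lambda)\cint H_\infty<\infty$, and hence
$h_\infty(\tilde\lambda)<\infty$.

Claim 2) of Theorem~\ref{t-criterion} is this equivalence for the group
$\{2,\dots,M\}$, whose strategy $p$ has $h(p)=0$. The criterion follows from
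1), 2) and Proposition~\ref{p-capital}. \qed

\pf{Proof of Theorem~\ref{t-bound}}
The process $Q=\e(-h(\lambda))$ is predictable and non-increasing. Let
$\lambda'=\lambda\I(Q\ge c)+p\I(Q<c)$, $S'=S(\lambda')$ and
$Q'=\e(-h(\lambda'))$. Since $h(\lambda')=\I(Q\ge c)\cint h(\lambda)$, we have
$Q'\ge c$. Write $S'=\e(L-h(\lambda'))$ as in Lemma~\ref{l-hellinger}.
Integration by parts gives $d(S'/Q')=(S'_-/Q')\,dL$. So $S'/Q'$ is a local
martingale, and its values at stopping times are bounded in $L^2$. It is
therefore a uniformly integrable martingale, and $\E S'_\tau\ge c$ for every
stopping time $\tau\le\infty$.

Take $q'\in(q,c^2)$, $\tau=\inf\{t:r_t<q'r_0\}$ and
$A=\{\tau<\infty,\ Q_\tau\ge c\}$. The event in \eqref{bound} is contained in
$A$. On $A$ we have $r_\tau\le q'r_0$ and $S'_\tau=S(\lambda)_\tau$, so
$(S'_\tau)^2\le q'D_\tau$ by \eqref{key}. Thus
$y=\E((S'_\tau)^2\I(A))\le q'$. Put $a=\P(A)$. The Cauchy--Schwarz inequality
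on $A$ and on its complement gives
\[
c\le\E S'_\tau\le\sqrt{ay}+\sqrt{(1-a)(1-y)}
=\cos(\arcsin\sqrt a-\arcsin\sqrt y).
\]
Hence $\arcsin\sqrt a\le\arccos c+\arcsin\sqrt{q'}$, and the angle on the
right is acute. Taking sines and letting $q'\downarrow q$ proves
\eqref{bound}.

To prove sharpness, let $\theta=\arccos c$ and $0<\eta<\arcsin\sqrt q$. Take
$N=2$, $V=0$ and $W_0=1$. The only payoff occurs at time $1$, and nothing is
known about it earlier. It equals $(k,0)$ with probability
$\sin^2(\eta+\theta)$ and $(0,k)$ otherwise. Put $\gamma=k/(1+k)$. Then
$H_t=\gamma\I(t\ge1)$ and $p_1=(\sin^2(\eta+\theta),\cos^2(\eta+\theta))$.
For $\lambda=(\sin^2\eta,\cos^2\eta)$ we get $Q_\infty=1-\gamma(1-c)\ge c$.
If the competitors use $(1,0)$ and the first asset pays, then
\[
\frac{r_1}{r_0}=1-\gamma+\frac{\gamma\sin^2\eta}{r_0\sin^2\eta+1-r_0}.
\]
This is less than $q$ for large $k$ and small $r_0$. The probability in
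\eqref{bound} is then at least $\sin^2(\eta+\theta)$. It remains to let
$\eta\uparrow\arcsin\sqrt q$. \qed

\pf{Proof of Theorem~\ref{t-rate}}
Below, $C$ stands for constants depending only on $\gamma$. Outside a
predictable set of zero $\P\otimes dG$-measure, which we ignore,
$|z_t|\le\gamma$ holds $K_t$-a.e.

\smallskip
\emph{Step 1: estimates for $\Psi$.} By dominated convergence, $\Psi_t$ is
continuously differentiable on $\R^N_+$. We have $\Psi(1)=0$, and the
inequalities in the proof of Lemma~\ref{l-holder} give
\begin{equation}\label{Psi-holder}
\Psi(\chi)\le\theta\Psi(\phi)+(1-\theta)\Psi(\psi)
\quad\text{if }0\le\chi\le\phi^\theta\psi^{1-\theta}.
\end{equation}
For $u\ge-\gamma$ we have $u-Cu^2\le\ln(1+u)\le u$ and $|\ln(1+u)|\le C|u|$.
Also $\ang{\phi-1,z}^2\le\ang{(\phi-1)^2,z}$. Consequently,
\begin{equation}\label{Psi-taylor}
0\le|\alpha|\ang{p,\phi-1}-\Psi(\phi)\le C|\alpha|\ang{p,(\phi-1)^2}.
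\end{equation}
For the same reasons, compensating the sum in \eqref{logPhi} shows that for
locally bounded predictable $\phi$
\begin{equation}\label{decomp}
\ln\Phi(\phi)=\Psi(\phi)\cint G+L,\qquad
\ang L\le C\ang{p,(\phi-1)^2}\cint H,
\end{equation}
where $L$ is a locally square integrable martingale.

Let $y\in\simplex$ satisfy $y^n>0$ whenever $\lambda^n>0$. Put
$\phi=\lambda/y$, with $\phi^n=0$ if $\lambda^n=0$. By continuity,
$\Psi(\phi)\ge-\ell$. Using \eqref{Psi-holder} twice, as in \eqref{four}, and
then \eqref{Psi-taylor}, \eqref{f1} and \eqref{f2}, we obtain
\begin{equation}\label{coercive}
\Psi(\phi)\ge4\Psi(\sqrt f)-2\Psi\bigl(\sqrt{y/p}\bigr)
\ge|\alpha|\bigl(2d(p,y)-Cd(p,\lambda)\bigr).
\end{equation}
So $\ell\le C|\alpha|d(p,\lambda)$. For $y=(p+\lambda)/2$, the inequality
between the harmonic and geometric means gives
$\ang{p,\phi}\le1-d(p,\lambda)$, whence $\ell\ge|\alpha|d(p,\lambda)$ by
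\eqref{Psi-taylor}. This proves $h(\lambda)\le\Gamma\le Ch(\lambda)$.

Suppose now that $\phi=\lambda/y\le1/\epsilon$ with $\epsilon\le1$. Then
$(\phi-1)^2\le4\epsilon^{-1}(\sqrt\phi-1)^2$ and
$\sqrt p(\sqrt\phi-1)=(\sqrt p-\sqrt y)\sqrt\phi+(\sqrt\lambda-\sqrt p)$.
Together with \eqref{coercive}, this yields
\begin{equation}\label{variance}
|\alpha|\ang{p,(\phi-1)^2}
\le16\epsilon^{-2}|\alpha|\bigl(d(p,y)+d(p,\lambda)\bigr)
\le8\epsilon^{-2}\bigl(\Psi(\phi)+C\ell\bigr).
\end{equation}

\smallskip
\emph{Step 2: proof of 1).} Fix $\epsilon\in(0,1)$ and let
$\phi=\lambda/((1-\epsilon)\pi+\epsilon\lambda)$. Then $\phi\le1/\epsilon$ and
$\phi\le F^{1-\epsilon}$. The process $B=(\Psi(\phi)+\ell)\cint G$ is
non-negative. By Lemma~\ref{l-holder}, \eqref{decomp} and \eqref{variance},
\[
(1-\epsilon)\ln(r/r_0)\ge\ln\Phi(\phi)=B-\Gamma+L,\qquad
\ang L\le C\epsilon^{-2}(B+\Gamma).
\]
On $\{\Gamma_\infty=\infty\}$, (F2) gives $L=o(B+\Gamma)$. Hence
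$\liminf_t\ln r_t/\Gamma_t\ge-1/(1-\epsilon)$ there. Let $\epsilon\to0$ along
a sequence.

\smallskip
\emph{Step 3: construction of $\mu$.} Let $\epsilon_t=(16+\Gamma_t)^{-1/4}$.
We construct a strategy $\mu$ such that $\mu^n>0$ whenever
$p^n+\lambda^n>0$, and such that $\phi=\lambda/\mu$ satisfies
\begin{equation}\label{mu}
\phi\le1/\epsilon,\qquad\ang{p,\phi}\le1,\qquad
\Psi(\phi)\le-(1-\epsilon)^2\ell .
\end{equation}
On $\{\ell=0\}$ take $\mu=(p+\lambda)/2$. On $\{\ell>0\}$, let $y$ be the
first point, in a fixed enumeration of the strictly positive rational points
of $\simplex$, with $\Psi(\lambda/y)\le-(1-\epsilon)\ell$. For $s\in[0,1]$ put
$y_s=(1-s)y+s\lambda$ and $\phi_s=\lambda/y_s$. The map $s\mapsto\phi_s$ is
continuous and $\phi_1\le1$. So
\[
\sigma=\min\{s\in[\epsilon,1]:\ang{p,\phi_s}\le1\}
\]
is well defined and predictable. Put $\mu=y_\sigma$. The first two
inequalities in \eqref{mu} are clear.

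Since $\phi_\epsilon\le\phi_0^{1-\epsilon}$, inequality \eqref{Psi-holder}
gives $\Psi(\phi_\epsilon)\le-(1-\epsilon)^2\ell$. For $s<1$ we have
$(1-s)\,d\phi_s/ds=-(\phi_s^2-\phi_s)$, and therefore
\[
-(1-s)\frac{d}{ds}\Psi(\phi_s)=\frac{\ang{\phi_s^2-\phi_s,b}}{W_-}
+\int\frac{\ang{\phi_s^2-\phi_s,z}}{1+\ang{\phi_s-1,z}}\,dK
\ge|\alpha|\ang{p,\phi_s-1}.
\]
Indeed, $\phi_s^2-\phi_s\ge\phi_s-1$, and by Jensen's inequality the
denominator $u$ of the integrand satisfies
$u^2\le u+\ang{\phi_s^2-\phi_s,z}$. Thus $\Psi(\phi_s)$ does not increase on
$[\epsilon,\sigma]$, which proves the third inequality in \eqref{mu}.

Finally, $\sigma=1$ would imply $\ang{p,\phi_1}=1$ by continuity. Then
$\phi_1^n=1$ whenever $p^n>0$, so $\Psi(\phi_1)=0$, contrary to \eqref{mu}.
Hence $\sigma<1$ and $\mu>0$ on $\{\ell>0\}$.

\smallskip
\emph{Step 4: proof of 2).} Let the competitors use $\mu$, and put
$\psi=r_-\phi+1-r_-$, so that $\pi=\mu\psi$. Formula \eqref{rPhi}, for
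investor~1 and for the group of competitors, gives
\[
r=r_0\Phi(\phi/\psi),\qquad
1-r=(1-r_0)\Phi(1/\psi)\ge(1-r_0)/\Phi(\psi),
\]
where we used Lemma~\ref{l-holder}. As $\ang{p,\psi}\le1$, the process
$\Phi(\psi)$ is a non-negative supermartingale and has bounded paths. So
$\inf_t(1-r_t)>0$.

Next, $\phi/\psi\le\phi^{1-r_-}$ and $(\phi/\psi-1)^2\le(\phi-1)^2$. By
\eqref{Psi-holder}, \eqref{decomp}, \eqref{variance} and \eqref{mu},
\[
\ln(r/r_0)\le-\bigl((1-r_-)(1-\epsilon)^2\bigr)\cint\Gamma+L,\qquad
\ang L\le C\epsilon^{-2}\cint\Gamma\le C(16+\Gamma)^{3/2}.
\]
On $\{\Gamma_\infty=\infty\}$ we have $\epsilon_t\to0$, and $L=o(\Gamma)$ by
(F2). Since $\inf_t(1-r_t)>0$, the last display first shows that $r_t\to0$.
It then shows that $\limsup_t\ln r_t/\Gamma_t\le-1$. Together with 1), this
completes the proof. \qed

\pf{Proof of Theorem~\ref{t-long}}
We use the convention $0\ln0=0$.

\smallskip
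\emph{Step 1: truncation of $p$.} Fix $k\in\mathbb N$ and let
$\sigma=\inf\{t:\sum_{s\le t}d(p_s,\lambda_s)>k\}$. Put $g^n_t=0$ if
$t\le\sigma$ and $p^n_t>4\lambda^n_t$, and $g^n_t=1$ otherwise. In the first
case $p^n_t\le4(\sqrt{p^n_t}-\sqrt{\lambda^n_t})^2$, so
$\sum_t\ang{p_t,1-g_t}\le8(k+1)$. Define
\begin{gather*}
u_t=(1-\beta)\sum_{s\ge1}\beta^{s-1}
\E(g_t\cdots g_{t+s-1}R_{t+s}\mid\F_t),\\
q_{t+1}=g_t\bigl(\beta u_{t+1}+(1-\beta)R_{t+1}\bigr),\qquad
\epsilon_{t+1}=1-|q_{t+1}|\in[0,1].
\end{gather*}
Then $0\le u_t\le g_tp_t$ and $\E(q_{t+1}\mid\F_t)=u_t$. Hence
$e_t=|p_t-u_t|$ equals $\E(\epsilon_{t+1}\mid\F_t)$. The identity
\[
p_t-u_t=(1-g_t)p_t+\beta g_t\E(p_{t+1}-u_{t+1}\mid\F_t)
\]
gives $\E e_t\le\E\ang{p_t,1-g_t}+\beta\E e_{t+1}$. Iterating this, and using
$e_t\le1$, we get
\[
\sum_t\E\epsilon_{t+1}=\sum_t\E e_t\le\frac{8(k+1)}{1-\beta}.
\]

Let $J(u,y)=\sum_n(u^n\ln(u^n/y^n)-u^n+y^n)$. The inequality $\ln a\le a-1$
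implies
\[
\|\sqrt u-\sqrt y\|^2\le J(u,y)\le\sum_n(u^n-y^n)^2/y^n ,
\]
where terms with $u^n=y^n=0$ are omitted. Put $J_t=J(u_t,\pi_t)$. Put
$\delta_t=J(u_t,\lambda_t)$ for $t\le\sigma$, and $\delta_t=0$ for
$t>\sigma$. For $t\le\sigma$ we have $u_t\le4\lambda_t$, and so
\[
\delta_t\le9\|\sqrt{u_t}-\sqrt{\lambda_t}\|^2\le18e_t+36d(p_t,\lambda_t).
\]
Thus $\sum_t\E\delta_t<\infty$. Let $x_t=-\ln r_t$ and $F_t=\lambda_t/\pi_t$.
Since $F_t\le1/r_t$, for $t\le\sigma$ we have
\begin{equation}\label{Jx}
J_t-\delta_t=\ang{u_t,\ln F_t}\le x_t .
\end{equation}

\smallskip
\emph{Step 2: a one-step inequality.} Let $t<\sigma$, and note that $F^n_t>0$
whenever $g^n_t=1$. Apply the log-sum inequality
$|a|\ln(|a|/|a'|)\le\sum_ia_i\ln(a_i/a'_i)$ to the vectors of length $2N$
\[
a=\bigl(\beta g_tu_{t+1},\,(1-\beta)g_tR_{t+1}\bigr),\qquad
a'=\bigl(\beta F_t\pi_{t+1},\,(1-\beta)F_tR_{t+1}\bigr).
\]
Here $|a|=1-\epsilon_{t+1}$, and $|a'|=r_{t+1}/r_t$ by \eqref{long}. Using
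$|a|\ln|a|\ge-\epsilon_{t+1}$ and $x_t\ge0$, we obtain
\begin{equation}\label{step}
(1-\epsilon_{t+1})x_{t+1}\le x_t-\ang{q_{t+1},\ln F_t}+\epsilon_{t+1}
+\beta\ang{g_tu_{t+1},\ln(u_{t+1}/\pi_{t+1})}.
\end{equation}

Choose $\eta\in(0,1)$ with $\beta'=\beta(1+2\eta)<1$. For numbers $u\ge0$ and
$y>0$,
\[
u\ln(y/u)\le\eta y+u\ln(1/\eta)
\le2\eta(\sqrt y-\sqrt u)^2+\bigl(2\eta+\ln(1/\eta)\bigr)u .
\]
Use this with $u=u^n_{t+1}$ and $y=\pi^n_{t+1}$ for the coordinates with
$g^n_t=0$. We also have $\ang{u_{t+1},\ln(u_{t+1}/\pi_{t+1})}\le J_{t+1}$ and
$\beta\ang{1-g_t,u_{t+1}}\le\epsilon_{t+1}$. Therefore the last two terms of
\eqref{step} sum to at most $\beta'J_{t+1}+C\epsilon_{t+1}$, where $C$
depends only on $\eta$.

For $t\le\sigma$ put $\xi_t=x_t-\beta'J_t+\delta_t$. By \eqref{Jx},
$0\le x_t\le\kappa\xi_t$ with $\kappa=1/(1-\beta')$. So for $t<\sigma$
\begin{equation}\label{step2}
(1-\kappa\epsilon_{t+1})^+\xi_{t+1}
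\le x_t-\ang{q_{t+1},\ln F_t}+\delta_{t+1}+C\epsilon_{t+1}.
\end{equation}
The positive part may be taken because the right-hand side is non-negative,
as $\ln F_t\le x_t$ and $|q_{t+1}|\le1$. By \eqref{Jx}, the conditional
expectation of the right-hand side given $\F_t$ equals
$\xi_t-(1-\beta')J_t+v_t$, where
$v_t=\E(\delta_{t+1}+C\epsilon_{t+1}\mid\F_t)$. By Step~1,
$\sum_tv_t<\infty$.

\smallskip
\emph{Step 3: convergence.} Fix $T\in\mathbb N$. For $t\ge T$ let
$\Pi_t=\prod_{s=T+1}^t(1-\kappa\epsilon_s)^+$ and
$\zeta_t=\Pi_t\xi_t\I(t\le\sigma)$. By \eqref{step2},
\[
\E(\zeta_{t+1}\mid\F_t)\le\zeta_t-(1-\beta')\Pi_tJ_t\I(t<\sigma)+v_t .
\]
By (F4), on $\{\sigma=\infty,\ \Pi_\infty>0\}$ the sequence $\xi_t$ has a
finite limit and $\sum_tJ_t<\infty$. Hence $x_t$ has a finite limit there.
Since $\sum_t\epsilon_t<\infty$, almost surely $\Pi_\infty>0$ for some $T$.
Taking the union over $T$ and $k$, we conclude that $r_t$ has a strictly
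positive limit on $\{\sum_td(p_t,\lambda_t)<\infty\}$. On this event also
$\sum_td(p_t,\pi_t)<\infty$, because $d(p_t,\pi_t)\le e_t+J_t$.

\smallskip
\emph{Step 4: the profile $(\lambda,p,\dots,p)$.} Suppose $r_t\in(0,1)$ has
been constructed. Then $\pi_t=r_t\lambda_t+(1-r_t)p_t>0$, and
$w=r_t\lambda_t/\pi_t$ is a non-zero vector in $[0,1)^N$. Equation
\eqref{long} for investor~1 says that $r_{t+1}$ is a fixed point of
\[
y\mapsto\bigl\langle w,\ \beta(y\lambda_{t+1}+(1-y)p_{t+1})
+(1-\beta)R_{t+1}\bigr\rangle .
\]
This is an affine contraction of $[0,1]$ into $[0,1)$ which is positive at
$0$. Its fixed point is therefore $\F_{t+1}$-measurable and lies in $(0,1)$.
The other investors divide $1-r_{t+1}$ in their initial proportions. So the
profile is admissible.

Steps 1--3, applied to investor~2, show that $r^2_t$ converges and
$\sum_td(p_t,\pi_t)<\infty$. Since $1-r_t$ is a constant multiple of $r^2_t$,
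the sequence $r_t$ converges too. By \eqref{mix},
$\sum_t(r_t)^2d(p_t,\lambda_t)<\infty$. Hence $r_t\to0$ on
$\{\sum_td(p_t,\lambda_t)=\infty\}$. \qed

\begin{thebibliography}{99}

\bibitem{AEHX11} R.~Amir, I.~V. Evstigneev, T.~Hens, and L.~Xu.
Evolutionary finance and dynamic games.
\emph{Math. Financ. Econ.}, 5:161--184, 2011.

\bibitem{AES13} R.~Amir, I.~V. Evstigneev, and K.~R. Schenk-Hopp\'e.
Asset market games of survival: a synthesis of evolutionary and dynamic
games. \emph{Ann. Finance}, 9:121--144, 2013.

\bibitem{BM93} L.~Birg\'e and P.~Massart.
Rates of convergence for minimum contrast estimators.
\emph{Probab. Theory Related Fields}, 97:113--150, 1993.

\bibitem{BE92} L.~Blume and D.~Easley. Evolution and market behavior.
\emph{J. Econom. Theory}, 58:9--40, 1992.

\bibitem{BE06} L.~Blume and D.~Easley.
If you're so smart, why aren't you rich? Belief selection in complete and
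incomplete markets. \emph{Econometrica}, 74:929--966, 2006.

\bibitem{DZ20} Y.~Drokin and M.~Zhitlukhin.
Relative growth optimal strategies in an asset market game.
\emph{Ann. Finance}, 16:529--546, 2020.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev.
\emph{Limit Theorems for Stochastic Processes}. Springer, 2nd edition, 2003.

\bibitem{KLS77} Yu.~M. Kabanov, R.~Sh. Liptser, and A.~N. Shiryaev.
On the question of absolute continuity and singularity of probability
measures. \emph{Math. USSR-Sb.}, 33:203--221, 1977.

\bibitem{K48} S.~Kakutani. On equivalence of infinite product measures.
\emph{Ann. of Math.}, 49:214--224, 1948.

\bibitem{LS89} R.~Sh. Liptser and A.~N. Shiryaev.
\emph{Theory of Martingales}. Kluwer, 1989.

\bibitem{RS71} H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}, pages 233--257.
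Academic Press, 1971.

\bibitem{S00} A.~Sandroni.
Do markets favor agents able to make accurate predictions?
\emph{Econometrica}, 68:1303--1341, 2000.

\bibitem{ST26} D.~Shatilovich and A.~Tokaeva.
A prediction market model with continuous-time forecasts.
arXiv:2612.23296, 2026.

\bibitem{V09} V.~Vovk. Merging of opinions in game-theoretic probability.
\emph{Ann. Inst. Statist. Math.}, 61:969--993, 2009.

\bibitem{Z21} M.~Zhitlukhin.
Survival investment strategies in a continuous-time market model with
competition. \emph{Int. J. Theor. Appl. Finance}, 24:2150001, 2021.
Numbering refers to arXiv:1811.12491, version of 4 September 2019.

\bibitem{Z22} M.~Zhitlukhin.
A continuous-time asset market game with short-lived assets.
\emph{Finance Stoch.}, 26:587--630, 2022.

\bibitem{Z22b} M.~Zhitlukhin.
Optimal growth strategies for a representative agent in a continuous-time
asset market. arXiv:2211.05316, 2022.

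\bibitem{ZT25} M.~V. Zhitlukhin and A.~A. Tokaeva.
Martingale methods in problems of existence of survival strategies.
\emph{Theory Probab. Appl.}, 69:520--530, 2025.

\end{thebibliography}
\end{document}
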